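\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\mathbf{u}}

\title{Sharp Weight Conditions and Worst-Case Time Loss in Continuous Optimization-Based Drift Counteraction Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Nomenclature}
\noindent\begin{tabular}{@{}l @{\quad=\quad} l@{}}
$b$ & drift bound\\
$c_k,\ r_k$ & largest constraint residual at time $k$, and up to time $k$\\
$D$ & number of time steps lost\\
$J_s,\ V$ & cost without slack variables, and its minimum\\
$m_k$ & lowest constraint level that can be maintained up to time $k$\\
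$N$ & horizon length\\
$s$ & constraint level\\
$\bu,\ U$ & control sequence, and set of admissible inputs\\
$w_k,\ W_k$ & weight, and tail sum $w_k+\dots+w_N$\\
$\delta$ & constraint margin\\
$\epsilon_k$ & slack variable\\
$\theta$ & base of the exponential weights\\
$\kappa,\ \kappa^*$ & time-before-exit, and its maximum\\
$\nu$ & nonconvexity bound\\
$a^+$ & $\max\{a,0\}$\\
$[\![\,\cdot\,]\!]$ & one if the enclosed statement is true, zero otherwise
\end{tabular}

\section{Introduction}\label{sec:1}

A system with limited actuation that is pushed by a persistent disturbance may be unable to respect its state constraints forever. Drift counteraction optimal control (DCOC) then asks for the input that maximizes the \textit{time-before-exit}, the number of steps during which the constraints hold. In discrete time, this problem has been treated by dynamic programming \cite{zidek-dp} and by mixed-integer programming \cite{zidek-lp}. Both become expensive as the problem grows.

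Tang, Li, Zidek, and Kolmanovsky \cite{tang} (see also \cite{tang-acc}) proposed a nonlinear program (NLP) in continuous variables, in which a violation at time $k$ has the weight $\theta^{N-k}$. Their Theorem~1 states that global minimizers of this NLP maximize the \textit{time-before-exit} when $\theta$ is large enough. It assumes a strong second-order condition and a sensitivity bound that is uniform in $\theta$. No value of $\theta$ is specified, and nothing is asserted about smaller values. This matters because the weights span a ratio of $\theta^N$. The simulations in \cite{tang} use $\theta=1.1$ with $N=75$.

Growing weights were used earlier in minimum-time control \cite{verschueren}, and \cite{bako} gives a sufficient condition on them for linear systems. Weights that reproduce a lexicographic optimum have been characterized for a given linear program in \cite{sherali} and for a given convex program in \cite{hajieghrary}. In exact penalty theory, a strictly feasible point bounds the penalty parameter of a convex program \cite{zangwill,bertsekas}. Without convexity, exactness corresponds to calmness \cite{burke}, which holds for almost every right-hand side of inequality constraints \cite{clarke}. These results address exactness and do not count the time steps lost by weights that are too small. The last one also requires a fixed objective, whereas here $\theta$ changes the relative weights of the unavoidable violations.

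In this paper, we determine worst-case guarantees of the NLP for arbitrary positive weights, and hence for every $\theta>1$. Neither assumption of \cite{tang} is used. We require continuous data and a compact input set, and we denote by $b$ a bound on the growth of the constraint residual per step. Such a bound always exists. There are two main results.

Firstly, for given constraints that can be met with a margin $\delta$, Theorem~\ref{thm:point} gives a necessary and sufficient condition on the weights for a guaranteed \textit{time-before-exit}. For exponential weights, the threshold for exactness on all horizons is $\theta=1+b/\delta$. The guarantee covers all \emph{local} minimizers if the input set is convex and the margin exceeds the nonconvexity of the problem by $\delta$. It covers the global minimizers for any continuous system if the NLP is solved with constraints tightened by $\delta$.

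Secondly, Theorem~\ref{thm:measure} needs no margin, tightening, convexity, or smoothness. Let all constraint bounds be shifted by a common level $s$, and let $W_k$ be the sum of the weights from time $k$ onward. The levels at which some global minimizer loses $\ell$ or more steps form a set of measure at most
\[
b\sum_{i=1}^{N-\ell}\frac{W_{i+\ell}}{W_i},
\]
and for all weights this value is attained by a linear system with time-varying affine constraints. For exponential weights it is at most $b(N-\ell)\theta^{-\ell}$. The formula also identifies the weights with the smallest worst-case failure set for a given ratio $W_1/W_N$.

Some restriction, such as a margin or an exceptional set of levels, is unavoidable. We give a polynomial example that satisfies both assumptions of \cite{tang}, but in which the NLP fails for every $\theta>1$. Thus Theorem~1 of \cite{tang} does not hold as stated. We also give a $C^2$ example in which, at every level in an interval, the NLP fails for arbitrarily large $\theta$.

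The sufficiency proof in Theorem~\ref{thm:point} adapts the strict-feasibility argument of \cite{zangwill} and the standard device of constraint tightening. Theorem~\ref{thm:measure} starts from the envelope argument for value functions \cite{milgrom}; related almost-everywhere results in the weights appear in \cite{fornasier}. Measuring the set of bad data is the viewpoint of smoothed analysis \cite{spielman}.

Section~\ref{sec:2} formulates the problem. Section~\ref{sec:3} proves the main results, Section~\ref{sec:4} works out three examples, and Section~\ref{sec:5} concludes.

\section{A Weighted Continuous Formulation of Drift Counteraction Optimal Control}\label{sec:2}

Fix an initial state $x_0$ and a horizon $N\ge2$, and consider
\begin{equation}\label{eq:sys}
x_{k+1}=f_d(x_k,u_k),\qquad u_k\in U,\qquad X_s(k)=\{x: H_k(x)\le h_k+s\mathbf 1\}.
\end{equation}
Throughout, $U\subset\mathbb R^{n_u}$ is nonempty and compact, and $f_d$ and the vector-valued functions $H_k$ are continuous. We call these data a \emph{system} and the scalar $s$ the \emph{level}. The problem of \cite{tang} corresponds to $s=0$. For $\bu=(u_0,\dots,u_{N-1})\in U^N$, let
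\begin{equation}
c_k(\bu)=\max_j\,[H_k(x_k)-h_k]_j,\qquad r_k(\bu)=\max_{0\le i\le k}c_i(\bu),\qquad m_k=\min_{\bu\in U^N}r_k(\bu).
\end{equation}
Then $m_0\le\dots\le m_N$, and $x_0\in X_s(0)$ exactly when $s\ge m_0$. Only these levels are considered.

\begin{definition}
The time-before-exit at level $s$ and its maximum over $U^N$ are
\[
\kappa(\bu,s)=\max\{k\in\mathbb Z_{[0,N]}: r_k(\bu)\le s\},\qquad \kappa^*(s)=\max\{k\in\mathbb Z_{[0,N]}: m_k\le s\}.
\]
A sequence $\bu$ solves the DCOC problem at level $s$ if $\kappa(\bu,s)=\kappa^*(s)$.
\end{definition}

Given $M>0$ and positive weights $w_0,\dots,w_N$, the NLP at level $s$ is
\begin{subequations}\label{eq:nlp}
\begin{align}
\min_{\bu,\,\epsilon_0,\dots,\epsilon_N}\ &\sum_{k=0}^N w_k\epsilon_k\\
\text{subject to }\ &x_{k+1}=f_d(x_k,u_k),\quad u_k\in U,\quad 0\le\epsilon_k\le\epsilon_{k+1},\quad k=0,\dots,N-1,\\
&H_k(x_k)\le h_k+(s+M\epsilon_k)\mathbf 1,\quad k=0,\dots,N.
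\end{align}
\end{subequations}
We write $W_k=\sum_{i=k}^Nw_i$. The NLP of \cite{tang} has the \emph{exponential weights} $w_k=\theta^{N-k}$ with $\theta>1$, which satisfy
\begin{equation}\label{eq:ratio}
W_{k+j}\le\theta^{-j}W_k,\qquad 0\le j\le N-k.
\end{equation}

\begin{definition}
The loss $D(s)$ is the largest value of $\kappa^*(s)-\kappa(\bu,s)$ over the global minimizers of \eqref{eq:nlp} at level $s$. The NLP is exact at level $s$ if $D(s)=0$.
\end{definition}

\begin{definition}\label{def:drift}
A number $b>0$ is a drift bound if, for each $k\in\mathbb Z_{[0,N]}$, some $\bar\bu^k\in U^N$ satisfies
\[
r_i(\bar\bu^k)\le m_k+b(i-k),\qquad i=k,\dots,N.
\]
\end{definition}

\begin{remark}\label{rem:drift}
Every system has a drift bound. By compactness, some $b>0$ satisfies $c_{k+1}(\bu)-c_k(\bu)\le b$ for all $k<N$ and all $\bu$. Then $r_{k+1}-r_k\le b$, and any minimizer of $r_k$ serves as $\bar\bu^k$.
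\end{remark}

\section{Theoretical Results}\label{sec:3}

Lemmas~\ref{lem:slack}--\ref{lem:envelope} supply the upper bounds in Theorems~\ref{thm:point} and \ref{thm:measure}, and Lemma~\ref{lem:realize} is used to construct worst cases. We begin by eliminating the slack variables. Define
\begin{equation}
J_s(\bu)=\sum_{k=1}^Nw_k\,(r_k(\bu)-s)^+,\qquad V(s)=\min_{\bu\in U^N}J_s(\bu).
\end{equation}

\begin{lemma}\label{lem:slack}
A pair $(\bu,\epsilon)$ is a global (local) minimizer of \eqref{eq:nlp} if and only if $\bu$ is a global (local) minimizer of $J_s$ on $U^N$ and $\epsilon_k=(r_k(\bu)-s)^+/M$ for all $k$.
\end{lemma}
\begin{proof}
For fixed $\bu$, the feasible slack vectors form a convex set. The stated vector $\epsilon(\bu)$ is its componentwise least element and has cost $J_s(\bu)/M$. Moving any other feasible $\epsilon$ toward $\epsilon(\bu)$ strictly lowers the cost. The claim follows because $\epsilon(\bu)$ is continuous in $\bu$.
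\end{proof}

In particular, $M$ plays no role. Also, $D(s)=0$ means that every global minimizer has $\epsilon_k=0$ for $k\le\kappa^*(s)$, which is the conclusion of Theorem~1 of \cite{tang}. For a drift bound $b$, put
\begin{equation}
Z_k=b\sum_{i=k+1}^NW_i,\qquad\text{so that}\quad Z_N=0,\quad Z_k-Z_{k+1}=bW_{k+1}.
\end{equation}

\begin{lemma}\label{lem:cost}
For each $k$, we have $r_k(\bar\bu^k)=m_k$ and $V(m_k)\le J_{m_k}(\bar\bu^k)\le Z_k$.
\end{lemma}
\begin{proof}
The equality is the case $i=k$ of Definition~\ref{def:drift}. Hence the terms of $J_{m_k}(\bar\bu^k)$ with index at most $k$ vanish. The others add up to at most $b\sum_{i>k}(i-k)w_i=Z_k$.
\end{proof}

An early exit makes $V$ decrease quickly as the level rises, while Lemma~\ref{lem:cost} limits its total decrease. The next lemma combines these two facts.

\begin{lemma}\label{lem:envelope}
The loss is a Borel function of the level and the weights. If $0\le\omega_0\le\dots\le\omega_{N-1}$, then
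\begin{equation}\label{eq:master}
\sum_{k=0}^{N-1}\omega_k\int_{m_k}^{m_{k+1}}W_{k-D(s)+1}\,ds\ \le\ b\sum_{k=0}^{N-1}\omega_kW_{k+1}.
\end{equation}
Moreover, $D(s)=0$ for $s\ge m_N$.
\end{lemma}
\begin{proof}
Both $J$ and $V$ are continuous in all their arguments, including $w$. The set of triples $(s,w,\bu)$ with $J_s(\bu)=V(s)$ and $r_k(\bu)>s$ is therefore $\sigma$-compact. So is its projection, the set of $(s,w)$ with $\kappa^*-D<k$. As $\kappa^*$ is monotone in $s$, the function $D$ is Borel. For $s\ge m_N$ we have $V(s)=0$, so every minimizer has $\kappa=N$.

Let $s\in[m_k,m_{k+1})$, so that $\kappa^*(s)=k$. Take a minimizer $\bu$ with $\kappa(\bu,s)=k-D(s)$. Then $r_i(\bu)>s$ exactly for $i\ge k-D(s)+1$. For all small $t>0$,
\[
V(s+t)\le J_{s+t}(\bu)=V(s)-t\,W_{k-D(s)+1}.
\]
The function $V$ is Lipschitz with constant $W_1$, hence absolutely continuous, and $-V'(s)\ge W_{k-D(s)+1}$ wherever the derivative exists. Set $\omega_{-1}=0$. By integration, summation by parts, $V(m_N)=Z_N=0$, and Lemma~\ref{lem:cost}, the left side of \eqref{eq:master} is at most
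\begin{align*}
\sum_{k=0}^{N-1}\omega_k\big(V(m_k)-V(m_{k+1})\big)&=\sum_{k=0}^{N-1}(\omega_k-\omega_{k-1})V(m_k)\\
&\le\sum_{k=0}^{N-1}(\omega_k-\omega_{k-1})Z_k=\sum_{k=0}^{N-1}\omega_k(Z_k-Z_{k+1}).
\end{align*}
The last sum is the right side of \eqref{eq:master}.
\end{proof}

\begin{lemma}\label{lem:realize}
A constant $c_0$ and any continuous functions $c_k(u_0,\dots,u_{k-1})$, $k=1,\dots,N$, are the residuals of a system with linear time-invariant dynamics and one scalar constraint per instant. The function $H_k$ is affine, polynomial, or $C^2$ whenever $c_k$ is.
\end{lemma}
\begin{proof}
Use the shift register with $N$ blocks and $x_0=0$, whose state is $x_k=(u_{k-1},\dots,u_0,0,\dots,0)$. Let $h_k=0$, and let $H_k$ evaluate $c_k$ on the first $k$ blocks.
\end{proof}

One part of the first theorem uses the following measure of nonconvexity.

\begin{definition}\label{def:nu}
Let $U$ be convex. A number $\nu\ge0$ is a nonconvexity bound if
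\[
r_k\big((1-t)\bu+t\bu'\big)\le(1-t)r_k(\bu)+t\,r_k(\bu')+\nu t(1-t)
\]
for all $k$, all $\bu,\bu'\in U^N$, and all $t\in[0,1]$.
\end{definition}

If $f_d$ is affine and the components of each $H_k$ are convex, then $\nu=0$ is admissible. Every $C^2$ system with convex $U$ has a finite nonconvexity bound. Indeed, suppose that the Hessians of the functions $\bu\mapsto[H_k(x_k)]_j$ are bounded below by $-\Lambda I$ on $U^N$, with $\Lambda\ge0$. Then these functions, and hence their maxima, satisfy the inequality with $\nu=\Lambda\operatorname{diam}(U^N)^2/2$.

\begin{theorem}\label{thm:point}
Fix positive weights, numbers $b,\delta>0$ and $\nu\ge0$, and integers $1\le q\le k\le N$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\displaystyle \delta\,W_q\ge b\sum_{i=k+1}^NW_i$.
\item[(ii)] For every system with convex $U$, drift bound $b$, and nonconvexity bound $\nu$, and for every $s\ge m_k+\nu+\delta$, each local minimizer of \eqref{eq:nlp} at level $s$ has $\kappa(\bu,s)\ge q$.
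\item[(iii)] For every system with drift bound $b$, and for every $s\ge m_k+\delta$, each global minimizer of \eqref{eq:nlp} at level $s-\delta$ has $\kappa(\bu,s)\ge q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), that is, $Z_k\le\delta W_q$, and write $\bar\bu=\bar\bu^k$.

To prove (ii), suppose that $\tau=\kappa(\bu,s)+1\le q$, and let $\bu_t=(1-t)\bu+t\bar\bu$. Definition~\ref{def:nu} gives
\[
r_i(\bu_t)\le(1-t)r_i(\bu)+t\big(r_i(\bar\bu)+\nu\big).
\]
For $i<\tau$ we have $r_i(\bu)\le s$ and $r_i(\bar\bu)+\nu\le m_k+\nu<s$, so $r_i(\bu_t)\le s$. For $i\ge\tau$ we have $r_i(\bu)>s$, so $r_i(\bu_t)>s$ for small $t$. For all small $t>0$, Lemma~\ref{lem:cost} therefore yields
\begin{align*}
J_s(\bu_t)-J_s(\bu)&\le t\sum_{i\ge\tau}w_i\big(r_i(\bar\bu)+\nu-r_i(\bu)\big)\\
&<t\sum_{i\ge\tau}w_i\big(r_i(\bar\bu)-m_k-\delta\big)\le t\,(Z_k-\delta W_\tau)\le0.
\end{align*}
Thus $\bu$ is not a local minimizer.

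To prove (iii), let $\bu$ minimize $J_{s-\delta}$. Since $r_i\ge r_q$ for $i\ge q$, and $s-\delta\ge m_k$,
\[
W_q\big(r_q(\bu)-s+\delta\big)\le J_{s-\delta}(\bu)\le J_{s-\delta}(\bar\bu)\le J_{m_k}(\bar\bu)\le Z_k\le\delta W_q.
\]
Hence $r_q(\bu)\le s$.

Now assume that (i) fails, and choose $\delta'$ with $\delta<\delta'<Z_k/W_q$. Take $U=[0,1]$, write $t=u_0$, and apply Lemma~\ref{lem:realize} to
\[
c_i=(1-t)\,b\,(i-k)^++\big((\delta'+\nu)t+\nu t(1-t)\big)[\![i\ge q]\!],\qquad i=0,\dots,N.
\]
These functions are nonnegative and nondecreasing in $i$, so $r_i=c_i$, and $\nu$ is a nonconvexity bound. For $j\le k$, the choice $t=0$ shows that $m_j=0$ and provides $\bar\bu^j$. After time $k$, all increments equal $(1-t)b\le b$, so for $j>k$ any minimizer of $r_j$ provides $\bar\bu^j$. Hence $b$ is a drift bound.

Let $s=\nu+\delta$. For $t$ near $1$,
\[
J_s=(1-t)Z_k+\big((\delta'+\nu)t+\nu t(1-t)-s\big)W_q.
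\]
The derivative at $t=1$ is $\delta'W_q-Z_k<0$, so $t=1$ is a local minimizer. Its time-before-exit is $q-1$, and (ii) fails. For (iii), use the same construction with $\nu=0$ and $s=\delta$. Then $J_0=(1-t)Z_k+t\delta'W_q$ is minimized at $t=1$, where $\kappa(\bu,\delta)=q-1$.
\end{proof}

\begin{corollary}\label{cor:point}
Consider exponential weights and a system with drift bound $b$.
\begin{enumerate}
\item[(a)] Let $U$ be convex, let $\nu$ be a nonconvexity bound, and suppose that $\delta=s-m_k-\nu>0$ for some $k$. For every $\theta>1$, each local minimizer of \eqref{eq:nlp} at level $s$ satisfies
\[
\kappa(\bu,s)\ge k-\left\lceil\log_\theta\frac{b}{\delta(\theta-1)}\right\rceil^+.
\]
If $k=\kappa^*(s)$ and $\theta\ge1+b/\delta$, then each local minimizer solves the DCOC problem.
\item[(b)] Let $s$ be any level other than $m_0,\dots,m_N$. For every $\theta\ge1+b/(s-m_{\kappa^*(s)})$, each global minimizer of \eqref{eq:nlp} at level $s-b/(\theta-1)$ solves the DCOC problem at level $s$.
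\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:ratio}, $Z_k/W_q\le b\,\theta^{q-k}/(\theta-1)$. Hence (i) holds if $\theta^{k-q}(\theta-1)\ge b/\delta$. Part (a) follows from (ii). Part (b) follows from (iii) with $q=k=\kappa^*(s)$ and $\delta=b/(\theta-1)$. In both parts, a guarantee of at most zero steps needs no proof.
\end{proof}

\begin{remark}
The base $1+b/\delta$ cannot be lowered, even by changing the shape of the weights. Suppose that (i) holds with $q=k$ for all $k$. The sums $S_k=\sum_{i\ge k}W_i$ then satisfy $S_k\ge(1+b/\delta)S_{k+1}$, and so
\[
W_k\ge\frac b\delta\,S_{k+1}\ge\frac b\delta\Big(1+\frac b\delta\Big)^{N-k-1}W_N,\qquad 1\le k<N.
\]
Exponential weights with $\theta<1+b/\delta$ violate this inequality when $N$ is large.
\end{remark}

We now drop the margin and return to the untightened NLP for an arbitrary system. Lebesgue measure is denoted by $\operatorname{meas}$.

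\begin{theorem}\label{thm:measure}
Fix positive weights, a number $b>0$, and an integer $1\le\ell<N$. Every system with drift bound $b$ satisfies
\begin{equation}\label{eq:main}
\operatorname{meas}\{s\ge m_0: D(s)\ge\ell\}\ \le\ \Gamma_\ell:=b\sum_{i=1}^{N-\ell}\frac{W_{i+\ell}}{W_i}.
\end{equation}
Equality holds for a system with drift bound $b$ that has linear time-invariant dynamics, a simplex as its input set, and one time-varying affine constraint.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:envelope} with $\omega_k=0$ for $k<\ell$ and $\omega_k=1/W_{k-\ell+1}$ for $k\ge\ell$. This sequence is nondecreasing, and the right side of \eqref{eq:master} equals $\Gamma_\ell$. A level with $D(s)\ge\ell$ lies in some $[m_k,m_{k+1})$ with $\ell\le k<N$, and there $\omega_kW_{k-D(s)+1}\ge1$. This proves \eqref{eq:main}.

For the equality, define
\[
\gamma_k=\frac{b\,W_{k+1}}{W_{k-\ell+1}}\in(0,b),\qquad \mu_\ell=0,\qquad \mu_{k+1}=\mu_k+\gamma_k,\qquad \ell\le k<N,
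\]
so that $\mu_N=\Gamma_\ell$. For $j=\ell,\dots,N$ and $i=0,\dots,N$, put
\[
y_i^j=\mu_{\min\{j,\,i+\ell\}}+b\,(i-j)^+.
\]
Let $U$ be the unit simplex with vertices $e_\ell,\dots,e_N$. Write $u_0=\sum_j\lambda_je_j$, and apply Lemma~\ref{lem:realize} to $c_i=\sum_j\lambda_jy_i^j$.

We have $y_0^j=0$. At most one of the two terms of $y_i^j$ increases when $i$ increases by one, so all increments lie in $[0,b]$. Thus $r_i=c_i$, and $b$ is a drift bound by Remark~\ref{rem:drift}. For $i\le\ell$, the vertex $e_\ell$ gives $m_i=0$. For $i\ge\ell$, we have $y_i^j\ge\mu_i$ for all $j$. This is clear for $j\ge i$, and for $j<i$ it follows from $\mu_i-\mu_j\le b(i-j)$. Since $y_i^i=\mu_i$, we obtain $m_i=\mu_i$.

Fix $s\in[\mu_k,\mu_{k+1})$ with $\ell\le k<N$, and let $q=k-\ell+1$. Then $\kappa^*(s)=k$. Also, $y_i^N>s$ exactly for $i\ge q$, so $u_0=e_N$ has time-before-exit $k-\ell$. It remains to show that this choice minimizes $J_s$.

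The affine function $G(u_0)=\sum_{i\ge q}w_i(c_i-s)$ satisfies $G\le J_s$, with equality at $e_N$. For $\ell\le j<N$,
\[
y_i^j-y_i^{j+1}=b\,[\![i\ge j+1]\!]-\gamma_j\,[\![i\ge j-\ell+1]\!],
\]
and therefore
\[
G(e_j)-G(e_{j+1})=b\,W_{\max\{q,\,j+1\}}-\gamma_jW_{\max\{q,\,j-\ell+1\}}.
\]
If $q\le j+1$, this difference is at least $bW_{j+1}-\gamma_jW_{j-\ell+1}=0$. Otherwise it equals $(b-\gamma_j)W_q>0$. Hence $e_N$ minimizes $G$, and so it minimizes $J_s$. Thus $D(s)\ge\ell$ on all of $[0,\Gamma_\ell)$.
\end{proof}

\begin{corollary}\label{cor:measure}
Consider exponential weights and any system with drift bound $b$.
\begin{enumerate}
\item[(a)] For every $\theta>1$ and $1\le\ell<N$, the levels with $D(s)\ge\ell$ have measure at most $b(N-\ell)\theta^{-\ell}$. In particular, the NLP is exact outside a set of measure at most $b(N-1)/\theta$.
\item[(b)] For every $\theta>1$ and $m_0\le s_0<s_1<m_N$,
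\[
\int_{s_0}^{s_1}\theta^{D(s)}\,ds\le b\Big(\kappa^*(s_1)-\kappa^*(s_0)+\frac{\theta}{\theta-1}\Big).
\]
\item[(c)] For almost every level $s$, the set $\Theta_s$ of values $\theta>1$ for which the NLP is not exact satisfies $\int_{\Theta_s}d\theta/\theta<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from \eqref{eq:ratio} and \eqref{eq:main}.

For (b), let $k_0=\kappa^*(s_0)$ and $k_1=\kappa^*(s_1)<N$. In \eqref{eq:master}, take $\omega_k=0$ for $k<k_0$ and $\omega_k=1/W_{\min\{k,k_1\}+1}$ otherwise. By \eqref{eq:ratio}, the left side is at least the stated integral, and the right side is at most $b(k_1-k_0)+b\sum_{j\ge0}\theta^{-j}$.

For (c), Tonelli's theorem and (a) give
\[
\int_{m_0}^\infty\int_{\Theta_s}\frac{d\theta}{\theta}\,ds\le b(N-1)\int_1^\infty\frac{d\theta}{\theta^2}<\infty.\qedhere
\]
\end{proof}

Because $\Gamma_\ell$ is the exact worst case, it can be used to compare weights.

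\begin{corollary}\label{cor:weights}
For any positive weights, with $R=W_1/W_N$,
\[
\Gamma_\ell\ge b\,(N-\ell)\,R^{-\ell/(N-\ell)}.
\]
For $\ell=1$, equality holds if and only if, up to a common factor, $w_k=\theta^{N-k}$ for $1\le k<N$ and $w_N=\theta/(\theta-1)$, where $\theta=R^{1/(N-1)}$.
\end{corollary}
\begin{proof}
Expand $\prod_{i=1}^{N-\ell}W_{i+\ell}/W_i$ into ratios $W_{j+1}/W_j<1$. Each occurs at most $\ell$ times, so the product is at least $R^{-\ell}$. The arithmetic--geometric mean inequality gives the bound. For $\ell=1$, the product equals $1/R$, so equality holds exactly when all ratios equal $1/\theta$. The stated weights have $W_k=\theta^{N-k+1}/(\theta-1)$.
\end{proof}

For example, suppose that the exceptional levels must have measure at most $\sigma<bN$ in the worst case. Exactness then requires $R\ge(b(N-1)/\sigma)^{N-1}$. If it suffices to lose fewer than $\ell\ge\beta N$ steps, then exponential weights with $\theta^\ell=bN/\sigma$ are enough. They span a ratio of at most $(bN/\sigma)^{1/\beta}$, which is polynomial in $N$ for fixed $b$, $\sigma$, and $\beta>0$.

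\begin{remark}
In Corollaries~\ref{cor:point} and \ref{cor:measure}(b), the constant $b$ can be chosen independently of $N$ even for some unstable plants. For levels up to $\bar s$, their proofs use $b$ only through the conclusion of Lemma~\ref{lem:cost} for indices with $m_k\le\bar s$. Suppose that the constraints are time-invariant, with $L_H$-Lipschitz components. Suppose also that, for some $\hat u\in U$, the map $f_d(\cdot,\hat u)$ is $L$-Lipschitz with $1\le L<\theta$, and that $\|f_d(x,\hat u)-x\|\le v$ on $X_{\bar s}$. Continue a minimizer of $r_k$ by $\hat u$ from time $k$ onward. Its $j$th subsequent state increment has norm at most $vL^{j-1}$, so its cost at level $m_k$ is at most
\[
L_Hv\sum_{j=1}^{N-k}L^{j-1}W_{k+j}\le L_Hv\,\frac{\theta-1}{\theta-L}\sum_{j=1}^{N-k}W_{k+j}.
\]
The inequality follows by expanding $W_{k+j}$ and using $\sum_{j=1}^nL^{j-1}\theta^{-j}\le\frac{\theta-1}{\theta-L}\sum_{j=1}^n\theta^{-j}$. Hence $b=L_Hv(\theta-1)/(\theta-L)$ can be used for this $\theta$.
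\end{remark}

\section{Case Study: Limits of Exponential Weighting}\label{sec:4}

The three examples in this section use exponential weights and are solved analytically.

\subsection{A plant with inverse response}

A time-invariant problem with two states comes close to the worst case. Given $\theta>1$ and $\gamma>0$, take $U=[0,1]$, $x_0=0$, and
\[
x^{(1)}_{k+1}=x^{(1)}_k+\gamma+(\theta+1)\gamma\,x^{(2)}_k,\qquad x^{(2)}_{k+1}=u_k,\qquad x^{(1)}_k-\gamma x^{(2)}_k\le s.
\]
An input lowers the output for one step and raises it afterward:
\[
c_0=0,\qquad c_k=\gamma\Big(k-u_{k-1}+(\theta+1)\sum_{j\le k-2}u_j\Big),\quad k\ge1.
\]
The increments lie in $[0,(\theta+3)\gamma]$. Hence $r_k=c_k$, the number $b=(\theta+3)\gamma$ is a drift bound, and $m_k=\gamma(k-1)$ for $k\ge1$.

Let $\gamma(k-1)\le s<\gamma k$ with $1\le k<N$, so that $\kappa^*(s)=k$. Consider the affine minorant $\sum_{i\ge k}w_i(c_i-s)$ of $J_s$. Its coefficient of $u_{N-1}$ is negative. All other coefficients are positive, because $(\theta+1)W_{j+2}>w_{j+1}$. Its unique minimizer is thus $\bu=(0,\dots,0,1)$, where $c_i>s$ exactly for $i\ge k$. The minorant equals $J_s$ there, so this sequence is also the unique minimizer of $J_s$, and it loses one step. The NLP therefore fails on an interval of length $b(N-1)/(\theta+3)$, compared with the upper bound $b(N-1)/\theta$.

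\subsection{Failure under second-order regularity}

Assumptions~1 and 2 of \cite{tang} concern an auxiliary problem at level zero. It minimizes $\sum_{k>\kappa^*}\theta^{N-k}\epsilon_k$ with the slack variables for $k\le\kappa^*$ fixed at parameters $\eta_k$. The first assumption requires a minimizer for $\eta=0$ to satisfy the strong second-order sufficient conditions. The second requires the derivatives of the remaining slack variables with respect to $\eta$, at $\eta=0$, to be bounded uniformly in $\theta>1$.

Take $N=3$, $U=[-2,2]$, and $M=1$ (another $M$ only rescales the slack variables). Write $t=u_0$, and apply Lemma~\ref{lem:realize} to
\[
c_0=-1,\quad c_1=t^4(1-t),\quad c_2=2-t(1-t)+u_1^2,\quad c_3=3-t(1-t)+(1-t)^2+u_2^2.
\]
Since $c_2>0$, we have $\kappa^*(0)=1$. A sequence solves the DCOC problem exactly when $t=0$ or $t\ge1$. Each such sequence has cost at least $2\theta+3$, with equality only at $\bu=(1,0,0)$. This point, with $(\epsilon_2,\epsilon_3)=(2,3)$, is the unique global minimizer of the auxiliary problem.

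The active inequalities there are $c_k\le\epsilon_k$ for $k=1,2,3$, and the derivatives of $c_1,c_2,c_3$ in $t$ are $-1,1,1$. The gradients of these constraints and of the two equalities $\epsilon_k=\eta_k$ are linearly independent. The three inequality multipliers are $\theta+1$, $\theta$, and $1$, so strict complementarity holds. The tangent space is spanned by the $u_1$ and $u_2$ directions, and on it the Hessian of the Lagrangian is $\operatorname{diag}(2\theta,2)$. Thus the first assumption holds for every $\theta>1$.

For small $\eta$, the minimizer has $u_1=u_2=0$, and $t$ is the root of $t^4(1-t)=\eta_1$ near $1$. At $\eta=0$, both $\epsilon_2$ and $\epsilon_3$ have derivative $-1$ in $\eta_1$ and $0$ in $\eta_0$. Thus the second assumption holds as well.

However, the sequence $\bu=(t,0,0)$ with $t=1/\theta$ has $0<c_1<c_2<c_3$, and
\[
J_0(\bu)-(2\theta+3)=(1-t)\big(\theta^2t^4-(\theta+2)t+1\big)=(1-t)(t^2-2t)<0.
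\]
So for every $\theta>1$, no global minimizer of \eqref{eq:nlp} solves the DCOC problem. The two assumptions describe a neighborhood of $t=1$ and do not control the degenerate feasible point $t=0$. Corollary~\ref{cor:point}(b) does apply, since $m_1=-1<0<m_2$.

\subsection{Failure at every level for arbitrarily large weights}

One might expect the NLP to be exact for all large $\theta$ at almost every level, which would strengthen Corollary~\ref{cor:measure}(c). This is false, even with the smoothness assumed in \cite{tang}.

\begin{theorem}\label{thm:all}
There is a system with $N=3$, linear dynamics, $U=[0,1]^8$, and $C^2$ constraint functions with the following property. For every $s\in[0,1)$, there are arbitrarily large $\theta$ for which no global minimizer of \eqref{eq:nlp} at level $s$ solves the DCOC problem.
\end{theorem}
\begin{proof}
\emph{Step 1: a compact set of residual vectors.} For $a\in\{4^{-1},4^{-2},\dots\}$, let $d_a=a^5/4$ and $n_a=2/a$. Let $E_a$ consist of the points
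\[
\big(i\,d_a,\ a+(i\bmod n_a)\,a^2/2\big),\qquad i=1,\dots,1/d_a.
\]
Their second coordinates lie in $[a,2a)$. The union $E$ of all $E_a$ and $[0,1]\times\{0\}$ is a compact subset of $[0,1]\times[0,1/2]$. For $(\eta,\xi)\in E$, put
\[
P(\eta,\xi)=(\eta,\ 3+\xi^2-\eta,\ 6-2\xi).
\]
These components are nonnegative and increasing, and the second is at least $2$. Fix $s\in[0,1)$. If $(r_1,r_2,r_3)=P(\eta,\xi)$, then $J_s/\theta$ equals
\[
\Phi(\eta,\xi)=\theta(\eta-s)^++(\xi-1/\theta)^2+s-\eta
\]
up to an additive constant that depends only on $s$ and $\theta$.

Given $a$, choose $(\eta^\circ,\xi^\circ)\in E_a$ with $s<\eta^\circ\le s+d_a$, and set $\theta=1/\xi^\circ\in(1/(2a),1/a]$. Then
\[
\Phi(\eta^\circ,\xi^\circ)=(\theta-1)(\eta^\circ-s)<d_a/a=a^4/4.
\]
Now let $(\eta,\xi)\in E$ have $\eta\le s$. If $\xi\ne\xi^\circ$, then $|\xi-\xi^\circ|\ge a^2/2$, so $\Phi\ge a^4/4$. If $\xi=\xi^\circ$, then the point lies in $E_a$ and $\eta\le\eta^\circ-n_ad_a$, so $\Phi\ge(n_a-1)d_a\ge d_a/a$. Thus $(\eta^\circ,\xi^\circ)$ is strictly cheaper than every point of $E$ with $\eta\le s$.

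\emph{Step 2: a smooth realization.} We use sums of Cantor sets, a device known from counterexamples to Sard's theorem \cite{grinberg}. On the middle-thirds Cantor set $C$, define $g(\sum_i2z_i3^{-i})=\sum_iz_i16^{-i}$, where $z_i\in\{0,1\}$. Two points that first differ in digit $i$ are at least $3^{-i}$ apart, and their images are at most $2\cdot16^{-i}$ apart. Hence $g$ is H\"older with exponent $\alpha=\log16/\log3\in(2,3)$. By base-16 expansion,
\[
\Psi(v)=\Big(\sum_{j=1}^42^{j-1}g(v_j),\ \sum_{j=1}^42^{j-1}g(v_{4+j})\Big)
\]
maps $C^8$ onto $[0,1]^2$. The set $K=\Psi^{-1}(E)\subset C^8$ is compact, and $P\circ\Psi$ is $\alpha$-H\"older on $K$.

We use two results from \cite[Chapter~VI]{stein}. By Whitney's extension theorem (Theorem~4 there), applied with zero first and second derivatives on $K$, the map $P\circ\Psi$ extends to $F\in C^2(\mathbb R^8,\mathbb R^3)$ with
\[
\|F(v)-F(v')\|_\infty\le A\|v-v'\|^\alpha,\qquad v\in\mathbb R^8,\ v'\in K,
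\]
for some constant $A$. By Theorem~2 there, $d(v)=\operatorname{dist}(v,K)$ has a regularization $\Delta$ that is smooth off $K$. It satisfies $A_1d\le\Delta\le A_2d$ with $A_1>0$, and its derivatives of order $j$ are $O(d^{1-j})$. The derivatives of $\Delta^\alpha$ of order $j\le2$ are then $O(d^{\alpha-j})$. Since $\alpha>2$, the function $\Delta^\alpha$ is $C^2$ on $\mathbb R^8$.

Apply Lemma~\ref{lem:realize} to $c_0=0$ and
\[
(c_1,c_2,c_3)=F(u_0)+A\,A_1^{-\alpha}\Delta(u_0)^\alpha\,\mathbf 1.
\]
Every vector of $P(E)$ is attained with $u_0\in K$. For any $u_0$, comparison with a nearest point of $K$ shows that $(r_1,r_2,r_3)\ge P(\eta,\xi)$ componentwise for some $(\eta,\xi)\in E$. Since $(0,0)\in E$, it follows that $\kappa^*(s)=1$. Any solution of the DCOC problem dominates a vector $P(\eta,\xi)$ with $\eta\le s$. By Step~1, it does not minimize $J_s$ for $\theta=1/\xi^\circ$. Letting $a\to0$ completes the proof.
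\end{proof}

\section{Conclusions}\label{sec:5}

We determined two worst-case guarantees of the weighted NLP for DCOC. When the constraints can be met with a margin, one linear inequality in the weights is necessary and sufficient for a guaranteed \textit{time-before-exit}. It applies to local minimizers if the input set is convex and the margin also covers the nonconvexity, and to global minimizers of the tightened NLP for any continuous system. Without a margin, we found the exact worst-case measure of the levels at which a global minimizer loses at least a given number of steps. For exponential weights, this measure is bounded by a geometrically decaying function of the loss for every $\theta>1$. This second guarantee does not certify an individual level, and the examples show that second-order regularity at one minimizer does not do so either.

\end{document}
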